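\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\Risk}{Risk}

\begin{document}

\title{\bf A Short Proof and a Correction of the Risk Rates\\
for One-dimensional Local Variogram Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance function of a nonstationary process can be estimated by smoothing squared differences. The main theorem of Kim and Zhu (2016) lists four rates for the point-wise risk of such an estimator under correlated errors. That theorem is false as printed. We observe that its four rates are a single formula, and we prove this formula by one short argument for every choice of the parameters for which it is true. Counterexamples, which the proof does not use, cover all other choices. The same argument applies to the exponential and Mat\'ern correlation functions.
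\end{abstract}

\section{Introduction}
\label{sec:introduction}

Spatial data are often more variable in some places than in others, and prediction intervals should reflect this. When only one realization is observed, a convenient measure of local variability is a weighted average of squared differences between neighboring observations. Its accuracy depends on the smoothness of the mean, the smoothness of the variance, and the correlation that survives differencing.

\citet{KZ}, hereafter KZ, studied this estimator on an equally spaced grid. Their main result, Theorem~4.3, gives four pairs of a bandwidth $\lambda$ and a rate for the point-wise risk. Our starting point is that in each pair the rate equals $n^{-2\alpha}/(n\lambda)$, where $n$ is the sample size and $\alpha$ is the exponent of the correlation function at the origin. One risk bound therefore handles all four.

The printed statement cannot be proved in full, because parts of it are false. Its second rate fails throughout its stated range, and the other three need further hypotheses. We prove every true instance, and we show that each hypothesis we add is necessary. The proof rests on an exact identity for the variance of a difference and one bound on the covariance of two differences. It needs no series expansion of the differenced mean or of the covariances, and no division into cases by kernel order and smoothness.

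Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets out the model. Section~\ref{sec:theoretical} contains the whole proof of the rates and compares them with the printed theorem. Section~\ref{sec:bandwidth} gives the resulting bandwidths, and Section~\ref{sec:conclusion} concludes. The proof of necessity is in the Supplementary Material.

\section{Related Work}
\label{sec:related}

For independent errors, \citet{BL} derived the risk of difference-based kernel estimators of a variance function, and \citet{Wang} showed that a mean of smoothness $q$ contributes $n^{-4q}$ to the minimax risk. \citet{YZ} analyzed a related estimator for a nonstationary spatial process with measurement error. The argument of KZ is the only one we know of for their theorem. It expands the mean, variance and covariance of the differences in Taylor series, obtains three bias regimes, and balances bias against variance in twelve subcases.

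Sums of squared Gaussian increments have a separate literature. \citet{GL} found that their usual rate of convergence breaks down at $\alpha=3/2$, and \citet{IL} avoided this with higher-order differences. \citet{ABLN} computed the asymptotic mean and variance for processes with stationary increments, assuming bounds on derivatives of the remainder in the variogram. Kernel-smoothed versions with second differences appear in \citet{AC} and \citet{MW}.

Our tools are standard. The Gaussian moment formula is due to \citet{Isserlis} and is also used by KZ. We bound nearby covariances by variances and write distant ones as integrals of a mixed derivative, as in Lemma~2 and Claim~2 of \citet{AC}. The saving comes from the identity \eqref{eq:identity} and from the inequality in \eqref{eq:cov}, which absorbs the interaction of mean and noise into terms that the risk bound already contains. One of our counterexamples uses stratified random quadrature in the spirit of \citet{Haber}.

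\section{Data Model and Definition}
\label{sec:model}

\begin{definition}
Let $q>0$ and let $k$ be the largest integer strictly below $q$. A function on $[0,1]$ belongs to $\Lambda_q$ if its derivatives of orders $0,\dots,k$ are bounded and the $k$th is H\"older continuous with exponent $q-k$. The class $\Lambda_0$ consists of the bounded functions, and $\Lambda_q^+$ of the members of $\Lambda_q$ with a positive lower bound.
\end{definition}

The data are the values, at $s_i=(2i-1)/(2n)$ for $i=1,\dots,n$, of
\begin{equation}
\label{eq:model}
Z(t)=\mu(t)+\sigma(t)X(t),\qquad
\mu\in\Lambda_q,\quad \sigma^2\in\Lambda_\beta^+,\quad q\ge0,\quad\beta\ge2 .
\end{equation}
Here $X$ is a stationary Gaussian process with mean $0$, variance $1$ and correlation function $\rho$. This is the model of KZ, who impose positivity in their Section~3 and Gaussianity in their Section~4.3. Note that $\sigma$ is bounded and Lipschitz. A subscript $i$ on $Z$, $\mu$, $\sigma$ or $X$ denotes the value at $s_i$. The lag $h$ is a fixed positive integer, and $\rho_h=\rho(h/n)$.

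Fix $0<\alpha<2$. KZ assume the expansion
\begin{equation}
\tag{E}
\rho(t)=1-t^\alpha/\theta+O(t^{\alpha+2})\quad\text{as }t\downarrow0,\text{ for some }\theta>0 .
\end{equation}
They intend it to include the exponential and Mat\'ern models, but these have a nonzero $t^2$ term, which (E) excludes. We therefore also treat the regularity condition
\begin{equation}
\tag{R}
\rho\in C^2(0,t_0]\quad\text{and}\quad
\bigl|(1-\rho)^{(j)}(t)\bigr|\le Ct^{\alpha-j}\quad\text{for }j=0,1,2,\ \ 0<t\le t_0,
\end{equation}
for some $t_0>0$. It holds for the linear, spherical and exponential models with $\alpha=1$, and for the Mat\'ern model with smoothness $\alpha/2$. Under either condition we can write, on some interval $(0,t_0]$,
\begin{equation}
\label{eq:split}
\rho=\tilde\rho+r,\qquad \tilde\rho\text{ satisfies (R)},\qquad |r(t)|\le\kappa t^{\alpha+2}.
\end{equation}
Under (R) take $\tilde\rho=\rho$ and $\kappa=0$. Under (E) take $\tilde\rho(t)=1-t^\alpha/\theta$.

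\begin{definition}
The local (semi)variogram at location $s$ and lag $h$ is $\gamma(s,h)=\sigma^2(s)(1-\rho_h)$.
\end{definition}

\section{Theoretical Results}
\label{sec:theoretical}

We define the estimator in Section~\ref{sec:estimator}, bound its bias and variance in Sections~\ref{sec:bias} and~\ref{sec:variance}, and combine the bounds in Section~\ref{sec:risk}. Throughout, $s\in[0,1]$ is fixed, $\lambda\to0$, $n\lambda\to\infty$, and $n$ is large. The positive constants $c$ and $C$ do not depend on $n$, $\lambda$ or the grid indices.

\subsection{Local variogram estimator}
\label{sec:estimator}

Let $K$ be a kernel of order $m$ as in \citet{GMM}. Thus $K$ is bounded and vanishes outside $[-1,1]$, with $\int K=1$, $\int v^jK(v)\,dv=0$ for $1\le j<m$, and $\int v^mK(v)\,dv\ne0$. If $s$ is an endpoint, $K$ is a one-sided boundary kernel, so that $K((s-u)/\lambda)$ always vanishes for $u\notin[0,1]$. Let $I_i$ be the interval of length $1/n$ centered at $(s_i+s_{i+h})/2$, with the first and last intervals extended to $0$ and $1$. The estimator of $\gamma(s,h)$ is
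\[
\hat\gamma=\sum_{i=1}^{n-h}w_iD_i^2,\qquad
D_i=\frac{Z_i-Z_{i+h}}{\sqrt2},\qquad
w_i=\int_{I_i}\frac1\lambda K\Bigl(\frac{s-u}{\lambda}\Bigr)du,
\]
and $\Risk(\hat\gamma)=E\{\hat\gamma-\gamma(s,h)\}^2$. Directly from the definition,
\begin{equation}
\label{eq:weights}
\sum_iw_i=1,\qquad \sum_i|w_i|\le C,\qquad |w_i|\le\frac{C}{n\lambda},\qquad
w_i=0\ \text{ unless }|s_i-s|\le C\lambda .
\end{equation}

Write $\sqrt2D_i=\delta_i+Y_i$, where $\delta_i=\mu_i-\mu_{i+h}$ and $Y_i=\sigma_iX_i-\sigma_{i+h}X_{i+h}$. Put
\[
P_{ij}=\cov(Y_i,Y_j),\qquad \bar q=\min(q,1),\qquad b=\min(m,\beta).
\]
The only property of the mean that we use is $|\delta_i|\le Cn^{-\bar q}$.

\subsection{Bias of the estimator}
\label{sec:bias}

\begin{theorem}
\label{thm:bias}
Under \eqref{eq:model} and \eqref{eq:split},
$\bias(\hat\gamma)=O\bigl(n^{-2\bar q}+n^{-\alpha}\lambda^b+n^{-\alpha-1}\bigr)$.
\end{theorem}

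\begin{proof}
We have $2ED_i^2=\delta_i^2+P_{ii}$ and
\begin{equation}
\label{eq:identity}
P_{ii}=(\sigma_i-\sigma_{i+h})^2+2(1-\rho_h)\sigma_i\sigma_{i+h},
\end{equation}
where $1-\rho_h=O(n^{-\alpha})$. Since $\sigma$ is Lipschitz, the square in \eqref{eq:identity} is $O(n^{-2})$, and $\sigma_i\sigma_{i+h}=\sigma^2(u)+O(n^{-1})$ for $u\in I_i$. Summing against the weights gives
\begin{equation}
\label{eq:bias}
\bias(\hat\gamma)=\frac12\sum_iw_i\delta_i^2
+(1-\rho_h)\int K(v)\{\sigma^2(s-\lambda v)-\sigma^2(s)\}\,dv+O(n^{-2}+n^{-\alpha-1}).
\end{equation}
The sum is $O(n^{-2\bar q})$. By Taylor's theorem, the expression in braces is $O(\lambda^b)$ plus a linear combination of the powers $v^j$ with $1\le j<b$. These powers integrate to zero against $K$.
\end{proof}

\subsection{Variance of the estimator}
\label{sec:variance}

\begin{theorem}
\label{thm:variance}
Under \eqref{eq:model} and \eqref{eq:split},
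\[
\var(\hat\gamma)=O\Bigl(n^{-4\bar q}+\frac{n^{-2\alpha}}{n\lambda}\sum_{1\le k\le n\lambda}k^{2\alpha-4}+\kappa^2\lambda^{2\alpha+4}\Bigr).
\]
\end{theorem}

\begin{proof}
The $Y_i$ are centered and jointly Gaussian, so their third moments vanish and $\cov(Y_i^2,Y_j^2)=2P_{ij}^2$. Hence
\begin{equation}
\label{eq:cov}
\bigl|\cov(D_i^2,D_j^2)\bigr|=\bigl|\delta_i\delta_jP_{ij}+\tfrac12P_{ij}^2\bigr|
\le\tfrac12\delta_i^2\delta_j^2+P_{ij}^2\le Cn^{-4\bar q}+P_{ij}^2 .
\end{equation}
We claim that, whenever $w_iw_j\ne0$,
\begin{equation}
\label{eq:P}
|P_{ij}|\le Cn^{-\alpha}(1+|i-j|)^{\alpha-2}+C\kappa\lambda^{\alpha+2}.
\end{equation}
For $|i-j|\le2h$ this follows from the Cauchy--Schwarz inequality, since $P_{ii}=O(n^{-\alpha})$ by \eqref{eq:identity}. For $j-i>2h$, $P_{ij}$ is the alternating sum of $\sigma(u)\sigma(v)\rho(v-u)$ over the corners of the square $[s_i,s_{i+h}]\times[s_j,s_{j+h}]$. On this square $(j-i)/(2n)\le v-u\le C\lambda$. So $r$ contributes at most $C\kappa\lambda^{\alpha+2}$, while $\tilde\rho$ contributes
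\[
\int_{s_i}^{s_{i+h}}\!\!\int_{s_j}^{s_{j+h}}
\partial_u\partial_v\{\sigma(u)\sigma(v)\tilde\rho(v-u)\}\,dv\,du .
\]
The integrand is $O((v-u)^{\alpha-2})$ by (R), because $\sigma$ and $\sigma'$ are bounded. The square has area $h^2/n^2$, which proves \eqref{eq:P}.

Now multiply \eqref{eq:cov} by $|w_iw_j|$ and sum. By \eqref{eq:weights}, $\sum_{i,j}|w_iw_j|\le C$ and
\[
\sum_{i,j}|w_iw_j|(1+|i-j|)^{2\alpha-4}\le\frac{C}{n\lambda}\sum_{1\le k\le Cn\lambda}k^{2\alpha-4}.
\]
The last terms decrease in $k$, so stopping the sum at $n\lambda$ changes only the constant.
\end{proof}

\subsection{Asymptotic result}
\label{sec:risk}

Adding the squared bias to the variance, and using $n^{-2\alpha-2}\le n^{-2\alpha}/(n\lambda)$, we obtain
\begin{equation}
\label{eq:risk}
\Risk(\hat\gamma)=O\Bigl(\frac{n^{-2\alpha}}{n\lambda}\sum_{1\le k\le n\lambda}k^{2\alpha-4}
+n^{-2\alpha}\lambda^{2b}+n^{-4\bar q}+\kappa^2\lambda^{2\alpha+4}\Bigr).
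\end{equation}

\begin{theorem}
\label{thm:risk}
Fix $\alpha,q,\beta,h,s$ and $K$, and let $\lambda\asymp n^{-x}$ with $0<x<1$. The rate
\begin{equation}
\label{eq:rate}
\Risk(\hat\gamma)=O\bigl(n^{-(1+2\alpha-x)}\bigr)
\end{equation}
holds for every model \eqref{eq:model} satisfying {\rm(R)} if and only if
\[
\text{\rm(i) }\ \alpha<\frac32,\qquad
\text{\rm(ii) }\ x\ge\frac1{1+2b},\qquad
\text{\rm(iii) }\ x\ge1+2\alpha-4q .
\]
It holds for every model \eqref{eq:model} satisfying {\rm(E)} if and only if {\rm(i)--(iii)} hold and
\[
\text{\rm(iv) }\ x\ge\frac{1+2\alpha}{5+2\alpha}.
\]
\end{theorem}

\begin{proof}
Conditions (i)--(iv) bound the four terms of \eqref{eq:risk}, in order, by $Cn^{-(1+2\alpha-x)}$. Indeed, (i) makes the series converge. Condition (ii) says $2\alpha+2bx\ge1+2\alpha-x$. Condition (iii), together with $1+2\alpha<4$, gives $4\bar q\ge1+2\alpha-x$. Condition (iv) says $(2\alpha+4)x\ge1+2\alpha-x$, and it is not needed under (R), where $\kappa=0$. This proves the rate. Necessity is proved in the Supplementary Material.
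\end{proof}

Table~\ref{tb:rates} restates Theorem~4.3 of KZ. Lines A and B are their equation (14), and lines C and D are their equation (15). In every line the claimed risk is $n^{-(1+2\alpha-x)}$, so Theorem~\ref{thm:risk} decides it. The lower half of the table follows on substituting $x$ into (i)--(iv). Here (iii) is an equality in line A and follows from (i) when $q\ge1$. Also (iv) forces $x>1/5$. It therefore implies (ii) when $b\ge2$, and it fails in line D, where $m\ge2$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\caption{The four claims of KZ, with $\lambda\asymp n^{-x}$, and the additional conditions that are necessary and sufficient for each to hold over the whole model class. In A and B, $m$ exceeds both $q$ and $\beta$. In C and D, $q>1$ and $m$ exceeds exactly one of $q$ and $\beta$.}
\label{tb:rates}
\medskip
\begin{tabular}{c|l|l|l}
 & Stated range & $x$ & Claimed risk\\ \hline
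A & $\alpha<2q<\min(\alpha+\frac12,2)$ & $1+2\alpha-4q$ & $n^{-4q}$\\
B & $q\ge1$, $\alpha>\frac32$ & $2\alpha-3$ & $n^{-4}$\\
C & $\alpha<\min(2q,\frac32)$ & $(1+2\alpha)/(1+2m)$ & $n^{-2m(1+2\alpha)/(1+2m)}$\\
D & $\alpha<2q$ & $1/(1+2m)$ & $n^{-2\alpha-2m/(1+2m)}$\\ \hline
\end{tabular}

\bigskip
\begin{tabular}{c|l|l}
 & Condition under (R) & Condition under (E)\\ \hline
A & $\alpha<\frac32$ and $2q-\alpha\le\beta/(1+2\beta)$ & $\alpha<\frac32$ and $2q-\alpha\le2/(5+2\alpha)$\\
B & never & never\\
C & $m\le\beta+\alpha(1+2\beta)$ & $m\le\alpha+2$\\
D & $\alpha<\frac32$ and $m\le\beta$ & never\\ \hline
\end{tabular}
\end{table}

\begin{remark}
A simple example already refutes the printed theorem. Take $\rho(t)=\max(1-t,0)$, $\mu=0$ and $\sigma^2(t)=1+(t-s)^4$, with $\alpha=1$, $q=0.74$, $\beta=2$ and $m=4$. Line A claims a risk of $O(n^{-2.96})$ at $\lambda=n^{-0.04}$. By \eqref{eq:bias}, the bias is $(h/n)\lambda^4\int v^4K(v)\,dv+O(n^{-2})$, so the risk is at least $cn^{-2.32}$.
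\end{remark}

\begin{remark}
The discrepancy has two sources. Equation (9) of KZ drops the Taylor remainder of the variance function when $m>\beta$, and so loses the bias term $n^{-\alpha}\lambda^\beta$. Their equation (11) gives $P_{ij}=O(n^{-2})$ for all $i\ne j$. However, under (E) with $\sigma=1$ and $h=1$,
\[
P_{i,i+1}=2\rho(1/n)-1-\rho(2/n)=(2^\alpha-2)\theta^{-1}n^{-\alpha}+O(n^{-\alpha-2}).
\]
\end{remark}

\section{Bandwidth Selection}
\label{sec:bandwidth}

The bound \eqref{eq:risk} holds for every $0<\alpha<2$, so it also supplies rates where the printed ones fail. Its series has order $1$, $\log(n\lambda)$ or $(n\lambda)^{2\alpha-3}$ according as $\alpha$ is below, at or above $3/2$. The first two terms of \eqref{eq:risk} are therefore balanced by
\[
\lambda\asymp
\begin{cases}
n^{-1/(1+2b)} & \text{if }\alpha<3/2,\\
(n/\log n)^{-1/(1+2b)} & \text{if }\alpha=3/2,\\
n^{-(2-\alpha)/(b+2-\alpha)} & \text{if }\alpha>3/2.
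\end{cases}
\]
Under (R) this choice gives $\Risk(\hat\gamma)=O(n^{-4\bar q}+n^{-2\alpha}\lambda^{2b})$. For $\alpha<3/2$ and $m\ge\beta$ the rate is $n^{-4q}+n^{-2\alpha-2\beta/(1+2\beta)}$. Formally setting $\alpha=0$ gives the rate of \citet{Wang} for independent errors.

\section{Summary and Future Work}
\label{sec:conclusion}

The single bound \eqref{eq:risk} yields every valid case of the theorem of KZ, both under their stated expansion and for the standard correlation models. Each of its four terms gives one necessary condition. Our lower bounds concern this particular estimator and are not minimax bounds. For $\alpha\ge3/2$, second differences are the natural alternative, although converting them to the lag-$h$ variogram requires knowing or estimating $\alpha$.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

We prove the necessity of (i)--(iv) in Theorem~\ref{thm:risk}. Each counterexample is a single model that does not change with $n$. Those for (i)--(iii) satisfy both (E) and (R).

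\paragraph{A reference correlation function.}
For any probability measure $F$ on $[0,\infty)$, the function $\rho(t)=\int\cos(t\omega)F(d\omega)$ is a correlation function. Put $a=\alpha(2-\alpha)/2$. Let $F_*$ have density $a\omega^{-1-\alpha}$ on $(1,\infty)$ and an atom of mass $a/(2-\alpha)$ at $1$. Its total mass is $1$, and its correlation function $\rho_*$ satisfies
\[
\frac{1-\rho_*(t)}{a}=t^\alpha\int_0^\infty\frac{1-\cos u}{u^{1+\alpha}}\,du
+\Bigl\{\frac{1-\cos t}{2-\alpha}-\int_0^1\frac{1-\cos t\omega}{\omega^{1+\alpha}}\,d\omega\Bigr\}.
\]
The expression in braces is an even entire function in which the $t^2$ terms cancel, so it is $O(t^4)$. Thus $\rho_*$ satisfies both (E) and (R).

\paragraph{A lower bound for the variance.}
Let $\mu=0$ and $\sigma=1$, and let $\rho$ correspond to $F$. Define
\[
G(d\omega)=\{1-\cos(h\omega/n)\}F(d\omega),\qquad
W(\omega)=\sum_jw_je^{\mathrm i\omega(s_j-s)} .
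\]
Then $P_{ij}=2\int\cos\{(s_i-s_j)\omega\}G(d\omega)$, and the product formula for cosines gives
\[
\var(\hat\gamma)=\frac12\sum_{i,j}w_iw_jP_{ij}^2
=\iint\bigl\{|W(\omega-\omega')|^2+|W(\omega+\omega')|^2\bigr\}G(d\omega)G(d\omega').
\]
By \eqref{eq:weights}, $|W(\omega)-1|\le C\lambda|\omega|$. Hence, for some constant $c_0\in(0,1]$,
\begin{equation}
\label{eq:lower}
\var(\hat\gamma)\ge\tfrac14\,(G\times G)\bigl\{(\omega,\omega'):|\omega-\omega'|\le c_0/\lambda\bigr\}.
\end{equation}

\paragraph{Necessity of (i).}
Take $\mu=0$, $\sigma=1$ and $F=F_*$. On $(1,2n/h]$ the density of $G$ is at least $cn^{-2}\omega^{1-\alpha}$. In \eqref{eq:lower}, keep only the pairs with $1/\lambda\le\omega\le n/h$ and $\omega\le\omega'\le\omega+c_0/\lambda$. These have $\omega'\le2\omega$, so
\[
\var(\hat\gamma)\ge\frac{c}{n^4\lambda}\int_{1/\lambda}^{n/h}\omega^{2-2\alpha}d\omega
=c\,\frac{n^{-2\alpha}}{n\lambda}\int_{1/(n\lambda)}^{1/h}u^{2-2\alpha}du .
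\]
For $\alpha\ge3/2$ the last integral tends to infinity, and \eqref{eq:rate} fails. For $\alpha>3/2$ the lower bound has order $n^{-4}\lambda^{2\alpha-4}$, so no bandwidth with $\lambda\to0$ and $n\lambda\to\infty$ attains the rate $n^{-4}$ of line B. From now on we may assume $\alpha<3/2$.

\paragraph{Necessity of (ii).}
Suppose $x<1/(1+2b)$, and take $\mu=0$ and $\rho=\rho_*$. If $m\le\beta$, put $p=m$ and $\sigma^2(t)=2+(t-s)^m$. If $m>\beta$, put $\sigma^2(t)=2+|t-s|^p$, where $p>\beta$ is chosen so that $x<1/(1+2p)$ and $\int|v|^pK(v)\,dv\ne0$. This is possible because the integral is analytic in $p$ for $\operatorname{Re}p>-1$ and equals $1$ at $p=0$, so its zeros are isolated.

In both cases $\sigma^2\in\Lambda_\beta^+$, and the integral in \eqref{eq:bias} is a nonzero constant times $\lambda^p$. Since $xp<1/2$ and $\alpha<3/2$, the error term in \eqref{eq:bias} is $o(n^{-\alpha}\lambda^p)$. The squared bias thus has exact order $n^{-2\alpha-2px}$. As $2px<1-x$, the rate \eqref{eq:rate} fails.

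\paragraph{Necessity of (iii).}
Suppose $4q<1+2\alpha-x$, and choose $p$ with $q<p<(1+2\alpha-x)/4$. Then $p<1$. Let $g(t)$ be $h\sin(\pi t/h)$ truncated to $[-1,1]$. This function is Lipschitz and satisfies $g(t+h)=-g(t)$. Also $|g(i-\frac12)|=1$ for every integer $i$, because $h\sin(\pi/(2h))\ge1$. Take $\sigma=1$, $\rho=\rho_*$ and the Weierstrass-type series
\[
\mu(t)=\sum_{l\ge1}n_l^{-p}g(n_lt),\qquad n_l=2^{2^l}.
\]
Since $|g(u)-g(v)|\le\pi|u-v|^q$ and $\sum_ln_l^{q-p}<\infty$, we have $\mu\in\Lambda_q$.

At sample size $n=n_l$, the $l$th term contributes $\pm2n^{-p}$ to $\delta_i$. The earlier terms contribute $O(n_{l-1}^{1-p}/n)=O(n^{-(1+p)/2})$, and the later ones $O(n^{-2p})$. So $\delta_i^2=(4+o(1))n^{-2p}$ uniformly in $i$. By \eqref{eq:weights}, the bias is $\frac12\sum_iw_i\delta_i^2=(2+o(1))n^{-2p}$. As $4p<1+2\alpha-x$, the rate \eqref{eq:rate} fails.

\paragraph{Necessity of (iv) under (E).}
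Suppose that (iv) fails, and choose $y$ with $x<y<(1+2\alpha)/(5+2\alpha)$. Take $\mu=0$ and $\sigma=1$. We move part of the mass of $F_*$ onto atoms, which makes \eqref{eq:lower} large, and we place the atoms so that (E) still holds.

Let $n>h$ be a power of $2$ and put $M=\lceil n^{1-y}\rceil$. Divide the band $[n/h,2n/h]$ into $M$ equal cells, with centers $a_k$ and half-length $L\asymp n^y$. Let $\Theta_1,\dots,\Theta_M$ be independent and uniform on $[\pi/6,\pi/3]$. Let $\nu_n$ give mass $1/(4M)$ to each of the points
\[
a_k\pm L\cos\Theta_k,\qquad a_k\pm L\sin\Theta_k,\qquad k=1,\dots,M .
\]
The mean measure $\bar\nu_n=E\nu_n$ is carried by the band and has density at most $C/(ML)\le C/n$.

Put $\phi_k(z)=\frac12\{\cos(z\cos\Theta_k)+\cos(z\sin\Theta_k)\}$. Its power series is $1-z^2/4+O(z^4)$, and the first two terms are not random. Hence the functions
\[
\psi_k(z)=(1+z^{-4})\{\phi_k(z)-E\phi_k(z)\}
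\]
and their first derivatives are bounded by an absolute constant $A$. For each $z$ the $\psi_k(z)$ are independent and centered, and
\[
e_n(t):=\int\cos(t\omega)\,(\nu_n-\bar\nu_n)(d\omega)=\frac{(Lt)^4}{1+(Lt)^4}\,S(t),\qquad
S(t)=\frac1M\sum_{k=1}^M\cos(a_kt)\psi_k(Lt).
\]
The inequality of \citet{Hoeffding} states that an average of $M$ independent centered variables bounded by $A$ exceeds $u$ in absolute value with probability at most $2\exp\{-Mu^2/(2A^2)\}$. Apply it with $u=3A\sqrt{(\log n)/M}$ at the points $t=j/n^2$, $j=1,\dots,n^2$. The probabilities sum to less than $1$, so we can fix the $\Theta_k$ with $|S|\le u$ at all these points. Since $|S'|\le Cn$, it follows that $|S|\le C\sqrt{(\log n)/M}$ on $[0,1]$. Using $z^4/(1+z^4)\le z^{\alpha+2}$ for $z\ge0$, we get
\begin{equation}
\label{eq:quadrature}
n^{-\alpha}|e_n(t)|\le Ct^{\alpha+2}\,n^{\{y(5+2\alpha)-(1+2\alpha)\}/2}\sqrt{\log n},\qquad 0\le t\le1 .
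\end{equation}
The exponent of $n$ is negative by the choice of $y$.

Now sum over all powers of two $n>h$ and set
\[
F=F_*+\varepsilon\sum_nn^{-\alpha}(\nu_n-\bar\nu_n).
\]
The bands have disjoint interiors, and $F_*$ has density at least $cn^{-1-\alpha}$ on the band indexed by $n$. So for a small fixed $\varepsilon>0$ we have $\varepsilon\sum_nn^{-\alpha}\bar\nu_n\le F_*$, and $F$ is a probability measure. By \eqref{eq:quadrature}, its correlation function is $\rho_*(t)+O(t^{\alpha+2})$ and satisfies (E).

Finally, let the sample size $n$ be one of these powers of two. On its band $1-\cos(h\omega/n)\ge1-\cos1$, so $G$ puts mass at least $cn^{-\alpha}/M$ on each of the $M$ distinct points $a_k+L\cos\Theta_k$. The diagonal $\omega=\omega'$ in \eqref{eq:lower} gives
\[
\var(\hat\gamma)\ge cn^{-2\alpha}/M\ge cn^{-(1+2\alpha-y)} .
\]
As $y>x$, the rate \eqref{eq:rate} fails. This completes the proof of Theorem~\ref{thm:risk}. \qed

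\end{document}
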